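# Polynomial Identifiability of Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many nodes must be observed to tell apart two graphons at cut distance $\epsilon$? The classical bound, which underlies the inverse counting lemma, is $\exp(O(\epsilon^{-2}))$, and estimating a graphon does require that many nodes. We show that $O(\epsilon^{-4}\log^6(1/\epsilon))$ nodes suffice for any two graphons. This holds even if they are only $\epsilon$ apart in operator norm, in which case the exponent $4$ is optimal. As a consequence, the densities of $k$-node motifs determine a graphon up to $k^{-1/4+o(1)}$, in place of $(\log k)^{-1/2}$. We also show that the cut distance equals, up to a polynomially small error, an optimal transport distance between laws of random graphs. Finally, every class of graphons is agnostically learnable from a number of nodes that is polynomial in the accuracy and linear in the metric entropy of the class.

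## 1 Introduction

Many learning methods for graph data assume that the observed graphs are sampled from a *graphon* [18]. Graphons are fitted to collections of small graphs [11, 26] or to motif counts [5, 19], and they are used to study how graph neural networks transfer between sizes [21]. Fitting them makes sense because they are identifiable: the laws of the finite samples determine the graphon, up to a relabeling of its latent space. This paper studies the quantitative form of that fact.

The problem is as follows. Two graphons are at distance at least $\epsilon$, and a graph on $n$ nodes is drawn from one of them. How large must $n$ be to decide which one? We consider the **cut distance** $\delta_\square$ and the **operator distance** $\delta_{\rm op}\ge\delta_\square$ (Sec. 2). Let $n_\square(\epsilon)$ and $n_{\rm op}(\epsilon)$ be the smallest $n$ for which, for every such pair, the two laws are at total variation distance at least $0.9$.

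Borgs, Chayes, Lovász, Sós and Vesztergombi [6] showed that $n_\square(\epsilon)\le\exp(O(\epsilon^{-2}))$. In terms of motifs, this is the **inverse counting lemma** [18, Lemmas 10.31 and 10.32]: if all $k$-node motif densities of $U$ and $W$ agree up to $2^{-k^2}$, then $\delta_\square(U,W)\le 50/\sqrt{\log k}$. To our knowledge, this rate has not been improved. Its proof compares each graphon with its own sample. That step is tight, since the minimax rate of graphon estimation in cut distance is $(\log n)^{-1/2}$ [14].

We show that the exponential is nevertheless unnecessary. For small $\epsilon$, with no assumption of smoothness, rank or eigengap,
$$
\epsilon^{-4}\lesssim n_{\rm op}(\epsilon)\lesssim\epsilon^{-4}\log^6(1/\epsilon),\qquad \epsilon^{-2}\lesssim n_\square(\epsilon)\le n_{\rm op}(\epsilon). \tag{1}
$$
Thus both quantities are polynomial. We determine the exponent for the operator distance. For the cut distance, we only locate it between $2$ and $4$.

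The proof never bounds the distance between a graphon and its sample. It shows instead that, when a typical sample of $U$ is close to a typical sample of $W$, the matching of their nodes can be upgraded to a coupling of the latent spaces. By **Optimal Transport** (OT) duality, the obstructions to such a coupling are Kantorovich potentials. We need only one potential for each candidate alignment of the leading eigenspaces, and $\exp({\rm poly}(1/\epsilon))$ candidates suffice.

**Outline.** Sec. 2 gives definitions and standard facts. Sec. 3 contains two generic tools, one for spectral truncation and one for transport. In Sec. 4 we prove (1) and the polynomial inverse counting lemma. In Sec. 5 we prove an additive bound for the cut distance, which has a slower rate but tolerates misspecification, and apply it to sparse graphs and agnostic learning. Auxiliary proofs are in the appendix.

**Related work.** The closest results are those of [6, 18] recalled above. The two-sample tests of [10] measure separation through a chosen network statistic, not a distance between graphons. Lei [16] bounds the cut distance by a Wasserstein distance between spectral embeddings, and estimates these embeddings under spectral decay assumptions.

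Polynomial sampling bounds are known for the cut *norm* and for dense constraint satisfaction [1], with optimal rates for the latter obtained recently [3, 4, 12]. These problems optimize over a fixed finite set of labels. The cut *distance* also optimizes over couplings of two arbitrary spaces, as the Gromov–Wasserstein distance does. For that distance on Euclidean spaces, sample complexity bounds were obtained by reduction to families of ordinary OT problems [17, 28], an idea that we also use. Transport between laws of sampled distance matrices is studied in [25].

Our spectral arguments build on singular value thresholding [7], the Nyström approximation [24], sampling operators [20] and the Davis–Kahan argument [9]. The estimator of Sec. 5.2 follows the minimum distance principle of Yatracos [27].

**Notations.** The letters $c,C$ denote positive absolute constants, and $s\lesssim t$ means $s\le Ct$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_1$ for the $\ell^1$ norm. For a measure $\mu$, $\mu h=\int h\,d\mu$. The empirical measures of $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)$ are $\mu_n$ and $\nu_n$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$. A graph is identified with its adjacency matrix.

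## 2 Background

A graphon is a symmetric measurable function $U:X^2\to[0,1]$ on a standard Borel probability space $(X,\mu)$. A second graphon $W$ lives on $(Y,\nu)$. We write $U[\mathbf x]=(U(x_i,x_j))_{ij}$. A graph $G\sim\mathbb G_n(U)$ is obtained by drawing $\mathbf x\sim\mu^{\otimes n}$, and then each edge $ij$ independently with probability $U(x_i,x_j)$. For a simple graph $F$ on $\{1,\dots,k\}$, the motif density $t(F,U)$ is the probability that $G\sim\mathbb G_k(U)$ contains all the edges of $F$.

The operator of $U$ is $T_U\theta(x)=\langle U(x,\cdot),\theta\rangle_{L^2(\mu)}$. This function is defined at every $x$ and bounded by $\|\theta\|$. The Hilbert–Schmidt norm of $T_U$ is at most $1$, so at most $\lambda^{-2}$ of its eigenvalues exceed $\lambda$ in absolute value. The same holds for $U[\mathbf x]/n$.

For $\pi\in\Pi(\mu,\nu)$, we view $U-W$ as the kernel $U(x,x')-W(y,y')$ on $(X\times Y,\pi)$. Let $\Delta_\pi$ be its operator on $L^2(\pi)$, and let $\|U-W\|_{\square,\pi}=\sup_{0\le f,g\le1}|\langle f,\Delta_\pi g\rangle|$. The two distances are
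$$
\delta_\square(U,W)=\inf_\pi\|U-W\|_{\square,\pi}\ \le\ \delta_{\rm op}(U,W)=\inf_\pi\|\Delta_\pi\| .
$$
The first is the usual cut distance [13]. For an $n\times n$ matrix, $\|B\|_\square=n^{-2}\max_{f,g\in[0,1]^n}|f^\top Bg|\le\|B\|/n$.

We use three standard concentration facts. In each, the diagonal contributes a negligible term.

* **(F1)** For $G\sim\mathbb G_n(U)$, $\|G-U[\mathbf x]\|\lesssim\sqrt n$ with probability at least $1-4e^{-n}$ [22, Cor. 4.4.8].
* **(F2)** For $1/n\le\rho\le1$, $G\sim\mathbb G_n(\rho U)$ and $s\ge1$, $\|G/\rho-U[\mathbf x]\|_\square\lesssim s(\rho n)^{-1/2}$ with probability at least $1-2e^{-sn}$. This is Bernstein's inequality with a union bound over the $4^n$ pairs of node sets.
* **(F3)** If the pairs $(x_i,y_i)$ are i.i.d. from $\pi$, then $\|U[\mathbf x]-W[\mathbf y]\|_\square\le\|U-W\|_{\square,\pi}+Cn^{-1/4}$ with probability at least $1-4e^{-\sqrt n/10}$ [18, Lemma 10.6].

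All our transport costs are continuous functions of bounded finite-dimensional features of $x$ and $y$. By the gluing lemma, any coupling of the laws of the features comes from some $\pi\in\Pi(\mu,\nu)$. Kantorovich duality on compact sets therefore applies, and both optima are attained [23, Thm. 5.10].

## 3 Stability of truncation and transport

To a sample $\mathbf x$ we associate the operator $a:\mathbb R^n\to L^2(\mu)$ given by $ae_i=n^{-1/2}U(x_i,\cdot)$. It satisfies $\|a\|\le1$, and its adjoint evaluates functions on the sample:
$$
a^*\theta=n^{-1/2}\big(T_U\theta(x_i)\big)_{i\le n}. \tag{2}
$$
Let $T$ and $A$ be compact self-adjoint operators, and let $a$ map the space of $A$ to the space of $T$. We call the triple $(T,a,A)$ **$\delta$-compatible** if
$$
\|aa^*-T^2\|\le\delta,\qquad\|a^*a-A^2\|\le\delta,\qquad\|Ta-aA\|\le\delta .
$$
In that case $(A,a^*,T)$ is also $\delta$-compatible. The next three lemmas are proved in the appendix.

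**Lemma 1.** *The triple $(T_U,a,U[\mathbf x]/n)$ is $\delta$-compatible with probability at least $1-3e^4e^{-n\delta^2/8}$.*

Compatibility allows us to rebuild $T$ from $a$ and a thresholded version of $A$.

**Lemma 2.** *Let $(T,a,A)$ be $\tau^2$-compatible. Let $P$ be the spectral projector of $A$ on $\{|s|>\tau\}$, and let $A^+$ be the inverse of $A$ on the range of $P$, extended by zero. Then $\|aA^+\|\le\sqrt2$ and $\|T-aA^+a^*\|\le4\tau$.*

It also relates the two spectra scale by scale, without any eigengap.

**Lemma 3.** *In the setting of Lemma 2, let $\lambda\ge\tau$. Let $P_\lambda$ be the spectral projector of $A$ on $\{\lambda<|s|\le2\lambda\}$, and $Q_\lambda$ that of $T$ on $\{|s|>\lambda/2\}$. Then $\Theta_\lambda=Q_\lambda aA^+P_\lambda$ satisfies $\|\Theta_\lambda\|\le\sqrt2$ and*
$$
\|T\Theta_\lambda-aP_\lambda\|\le\frac{3\tau^2}\lambda,\qquad\|a^*\Theta_\lambda-AP_\lambda\|\le\frac{4\tau^2}\lambda,\qquad\|T\Theta_\lambda\|,\ \|a^*\Theta_\lambda\|\le6\lambda .
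$$

We now turn to transport. We will need a bound that is uniform over a family of costs. Ordinary chaining is not available, because nearby costs can have distant potentials. The next result replaces it. The features are split into blocks. The $\ell$-th test function is no larger than the $\ell$-th block and does not depend on later blocks.

**Proposition 1.** *Let $\xi=(\xi_1,\dots,\xi_J)$ and $\xi'=(\xi'_1,\dots,\xi'_J)$ be bounded measurable maps from $X$ and $Y$ to $\mathbb R^{I_1}\times\dots\times\mathbb R^{I_J}$, where the sets $I_\ell$ are finite. For each $\ell$ there are functions $h_\ell$ on $X$ and $h'_\ell$ on $Y$, depending only on $\mu,\nu$ and the first $\ell$ blocks of $\xi$ and $\xi'$, with the following properties. Pointwise, $|h_\ell|\le\|\xi_\ell\|_1$ and $|h'_\ell|\le\|\xi'_\ell\|_1$. For all $\mathbf x\in X^n$ and $\mathbf y\in Y^n$,*
$$
\min_{\pi\in\Pi(\mu,\nu)}\int\|\xi(x)-\xi'(y)\|_1\,d\pi\le\frac{2J}n\sum_{i=1}^n\|\xi(x_i)-\xi'(y_i)\|_1+\sum_{\ell=1}^J\Big(|(\mu-\mu_n)h_\ell|+|(\nu-\nu_n)h'_\ell|\Big).
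$$

*Proof.* Let $D_\ell$ be the left-hand side computed with the first $\ell$ blocks only, and let $D_0=0$. By duality, there is a function $\varphi_\ell$, $1$-Lipschitz for $\|\cdot\|_1$ on the whole product of the first $\ell$ spaces, such that
$$
D_\ell=\mu(\varphi_\ell\circ\xi_{\le\ell})-\nu(\varphi_\ell\circ\xi'_{\le\ell}).
$$
We fix one such function for each pair $(\xi_{\le\ell},\xi'_{\le\ell})$, and write
$$
\varphi_\ell(z_{<\ell},z_\ell)=\varphi_\ell(z_{<\ell},0)+\psi_\ell(z_{<\ell},z_\ell).
$$
The first term is a $1$-Lipschitz function of $z_{<\ell}$, so it contributes at most $D_{\ell-1}$. The second is $2$-Lipschitz and bounded in absolute value by $\|z_\ell\|_1$. Set $h_\ell=\psi_\ell\circ\xi_{\le\ell}$ and $h'_\ell=\psi_\ell\circ\xi'_{\le\ell}$. Then
$$
D_\ell-D_{\ell-1}\le(\mu-\mu_n)h_\ell+(\nu_n-\nu)h'_\ell+(\mu_nh_\ell-\nu_nh'_\ell).
$$
The last term is at most $\frac2n\sum_i\|\xi(x_i)-\xi'(y_i)\|_1$. Summing over $\ell$ gives the result. ∎

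## 4 Operator distance

Our first main result says that typical samples of two distant graphons cannot be close. The two samples need not be independent.

**Theorem 1.** *Let $U,W$ be graphons, $L\ge1$ an integer, $\tau=2^{-L}$ and $n\ge\tau^{-4}$. There are sets $\mathcal A\subset X^n$ and $\mathcal B\subset Y^n$, each of probability at least $1-Ce^{-c\tau^4n}$, with the following property. If some $\mathbf x\in\mathcal A$ and $\mathbf y\in\mathcal B$ satisfy $\|U[\mathbf x]-W[\mathbf y]\|\le\tau^2n/3$, then*
$$
\delta_{\rm op}(U,W)\lesssim L^{3/2}\tau .
$$

*Proof.* We pass from quadratic costs to $\ell^1$ costs with the function $g(s)=s|s|$, which satisfies
$$
\tfrac12(s-t)^2\le|g(s)-g(t)|\le(|s|+|t|)\,|s-t|. \tag{3}
$$

**Step 1: the typical sets.** Throughout, $\lambda$ ranges over the $L$ values $1/2,1/4,\dots,\tau$. Let $Q_\lambda$ and $Q'_\lambda$ be the spectral projectors of $T_U$ and $T_W$ on $\{|s|>\lambda/2\}$. Their ranks are at most $4\lambda^{-2}$. In their ranges, fix $\tau^4$-nets $N_\lambda$ and $N'_\lambda$ of the balls of radius $\sqrt2$, each of cardinality at most $\exp(CL\lambda^{-2})$.

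Let $I=\{(\lambda,m):1\le m\le\lambda^{-2}\}$, with $m$ an integer, so that $|I|\le\frac43\tau^{-2}$. We partition $I$ into the blocks
$$
I_\ell=\{(\lambda,m)\in I:\ 2^\ell\le m\lambda^{-2}<2^{\ell+1}\},\qquad1\le\ell\le4L .
$$
An *$\ell$-list* is a choice of $\alpha_{\lambda,m}\in N_\lambda$ and $\alpha'_{\lambda,m}\in N'_\lambda$ for every index in the first $\ell$ blocks. For each $\lambda$, at most $2^{\ell+1}\lambda^2$ values of $m$ are involved. Hence there are at most $\exp(C_0L^22^\ell)$ such lists, for an absolute constant $C_0$.

An $\ell$-list defines features with coordinates $g(T_U\alpha_{\lambda,m})$ and $g(T_W\alpha'_{\lambda,m})$, grouped into blocks $\xi_1,\dots,\xi_\ell$ and $\xi'_1,\dots,\xi'_\ell$. Prop. 1 attaches functions $h_\ell,h'_\ell$ to it. We call the list *admissible* if $e=\|\xi_\ell\|_1$ satisfies
$$
\|e\|_{L^2(\mu)}\le13L\,2^{-\ell/2},\qquad\sup e\le7\cdot2^{-\ell}\tau^{-2}, \tag{4}
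$$
and $\|\xi'_\ell\|_1$ satisfies the same bounds under $\nu$.

Put $H_\ell=(C_0+1)L^22^\ell+\tau^4n$. For an admissible list, Bernstein's inequality shows that, with probability at least $1-2e^{-H_\ell}$,
$$
|(\mu-\mu_n)h_\ell|\lesssim L2^{-\ell/2}\sqrt{H_\ell/n}+2^{-\ell}\tau^{-2}H_\ell/n\lesssim L^2\tau^2, \tag{5}
$$
where we used $n\ge\tau^{-4}$.

Let $\mathcal A$ be the set of $\mathbf x$ such that (5) holds for every $\ell$ and every admissible $\ell$-list, and $(T_U,a,U[\mathbf x]/n)$ is $\tau^2/3$-compatible. Define $\mathcal B$ in the same way, using the functions $h'_\ell$ and the operator $b$ associated with $W$ and $\mathbf y$. A union bound and Lemma 1 give the announced probabilities. The rest of the proof is deterministic.

**Step 2: an alignment.** Take $\mathbf x,\mathbf y$ as in the statement, and let $A=U[\mathbf x]/n$. Replacing $W[\mathbf y]/n$ by $A$ changes the compatibility errors by at most $2\tau^2/3$. Therefore $(T_U,a,A)$ and $(T_W,b,A)$ are both $\tau^2$-compatible, with the same matrix $A$. Let $P,P_\lambda,\Theta_\lambda,\Theta'_\lambda$ be given by Lemmas 2 and 3 for these two triples. Note that $P=\sum_\lambda P_\lambda$ and $\operatorname{rank}P_\lambda\le\lambda^{-2}$.

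For $f$ in the range of $P_\lambda$, let $u_f=T_U\Theta_\lambda f$ and $v_f=T_W\Theta'_\lambda f$. Suppose that $\|f\|=1$. By (2) and Lemma 3, the vectors $n^{-1/2}(u_f(x_i))_i$ and $n^{-1/2}(v_f(y_i))_i$ have norm at most $6\lambda$, and both are within $4\tau^2/\lambda$ of $Af$. By (3) and the Cauchy–Schwarz inequality,
$$
\frac1n\sum_i\big|g(u_f(x_i))-g(v_f(y_i))\big|\le12\lambda\cdot\frac{8\tau^2}\lambda=96\tau^2 . \tag{6}
$$

**Step 3: a coupling.** Let $M_\lambda(\pi)$ be the matrix of the quadratic form $f\mapsto\int(u_f(x)-v_f(y))^2d\pi$ on the range of $P_\lambda$. We claim that
$$
\inf_{\pi\in\Pi(\mu,\nu)}\sum_\lambda\|M_\lambda(\pi)\|\lesssim L^3\tau^2 . \tag{7}
$$
The tuples $(M_\lambda(\pi))_\lambda$ form a bounded convex set in a finite-dimensional space. By the minimax theorem applied to its closure, the left-hand side of (7) equals
$$
\max_{(S_\lambda)}\ \inf_\pi\ \sum_\lambda\operatorname{tr}\big(S_\lambda M_\lambda(\pi)\big),
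$$
where each $S_\lambda$ is positive semidefinite with trace at most $1$.

Fix such a family. Write $S_\lambda=\sum_ms_{\lambda,m}f_{\lambda,m}f_{\lambda,m}^\top$, with orthonormal eigenvectors and decreasing eigenvalues, so that $s_{\lambda,m}\le1/m$. Define
$$
\bar\alpha_{\lambda,m}=\sqrt{s_{\lambda,m}}\,\Theta_\lambda f_{\lambda,m},\qquad\bar\alpha'_{\lambda,m}=\sqrt{s_{\lambda,m}}\,\Theta'_\lambda f_{\lambda,m},
$$
with zero vectors when $m>\operatorname{rank}P_\lambda$. Let $\bar\xi,\bar\xi'$ be the corresponding features. Rounding these vectors to the nets gives a $4L$-list, with features $\xi,\xi'$. By (3), pointwise,
$$
\|\xi-\bar\xi\|_1,\ \|\xi'-\bar\xi'\|_1\le2\sqrt2\,\tau^4|I|\le4\tau^2 . \tag{8}
$$

We check that every prefix of this list is admissible. Fix $\ell$ and $\lambda$. The contribution of $\lambda$ to $\|\bar\xi_\ell(x)\|_1$ is
$$
e_\lambda(x)=\sum_{m:\,(\lambda,m)\in I_\ell}s_{\lambda,m}\,\langle\Theta_\lambda^*U(x,\cdot),f_{\lambda,m}\rangle^2 .
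$$
In this sum $s_{\lambda,m}\le2^{-\ell}\lambda^{-2}$, so Bessel's inequality gives $e_\lambda\le2\cdot2^{-\ell}\lambda^{-2}$. Moreover $\mu e_\lambda\le\|T_U\Theta_\lambda\|^2\le36\lambda^2$. Multiplying these two bounds gives $\mu e_\lambda^2\le72\cdot2^{-\ell}$.

Summing over $\lambda$, the function $\|\bar\xi_\ell\|_1$ has $L^2(\mu)$ norm at most $9L2^{-\ell/2}$ and supremum at most $3\cdot2^{-\ell}\tau^{-2}$. Since $2^\ell\le\tau^{-4}$, we have $\tau^2\le2^{-\ell/2}$ and $\tau^2\le2^{-\ell}\tau^{-2}$. Hence (8) yields (4). The same argument applies to $\xi'_\ell$.

By (6) and (8), $\frac1n\sum_i\|\xi(x_i)-\xi'(y_i)\|_1\le96L\tau^2+8\tau^2$. Prop. 1 with $J=4L$, together with (5), now gives a coupling $\pi$ such that $\int\|\xi-\xi'\|_1d\pi\lesssim L^3\tau^2$. For this coupling, (3) and (8) give
$$
\sum_\lambda\operatorname{tr}\big(S_\lambda M_\lambda(\pi)\big)\le2\int\|\bar\xi-\bar\xi'\|_1\,d\pi\lesssim L^3\tau^2 .
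$$
This proves (7).

**Step 4: conclusion.** Take $\pi$ with $\sum_\lambda\|M_\lambda(\pi)\|\lesssim L^3\tau^2$. View $L^2(\mu)$ and $L^2(\nu)$ as subspaces of $L^2(\pi)$, and extend $T_U$ and $T_W$ by zero on the orthogonal complements. Then $\Delta_\pi=T_U-T_W$.

By Lemma 3, $\|(a-b)P_\lambda\|\le\|M_\lambda(\pi)\|^{1/2}+6\tau$. The projectors $P_\lambda$ are mutually orthogonal, so
$$
\|(a-b)P\|^2\le\sum_\lambda\|(a-b)P_\lambda\|^2\lesssim L^3\tau^2 .
$$
Finally, $aA^+a^*-bA^+b^*=(a-b)PA^+a^*+bA^+P(a-b)^*$. Applying Lemma 2 to both triples,
$$
\|\Delta_\pi\|\le8\tau+2\sqrt2\,\|(a-b)P\|\lesssim L^{3/2}\tau .\qquad∎
$$

### 4.1 Testing and motif counts

The noise from the edges is small enough for Thm. 1 to apply directly to observed graphs.

**Corollary 1.** *If $\delta_{\rm op}(U,W)\ge\epsilon>0$, then for every $n$,*
$$
{\rm TV}\big(\mathbb G_n(U),\mathbb G_n(W)\big)\ge1-C\exp\Big(-\frac{c\,n\,\epsilon^4}{\log^6(2/\epsilon)}\Big).
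$$

*Proof.* Take the smallest $L$ for which the upper bound in Thm. 1 is less than $\epsilon$. Then $\tau\gtrsim\epsilon/\log^{3/2}(2/\epsilon)$, so it suffices to prove the bound $1-Ce^{-c\tau^4n}$. After enlarging $C$, we may assume that $\tau^4n$ exceeds a large absolute constant.

Let $\mathcal G$ be the set of graphs within $\tau^2n/6$, in operator norm, of $U[\mathbf x]$ for some $\mathbf x\in\mathcal A$. Define $\mathcal G'$ likewise from $W$ and $\mathcal B$. By (F1), these sets have probability at least $1-Ce^{-c\tau^4n}$ under $\mathbb G_n(U)$ and $\mathbb G_n(W)$ respectively. By Thm. 1, they are disjoint. ∎

**Corollary 2 (polynomial inverse counting lemma).** *Let $k\ge2$. Suppose that $|t(F,U)-t(F,W)|\le2^{-k^2}$ for every simple graph $F$ on $k$ nodes, or only that ${\rm TV}(\mathbb G_k(U),\mathbb G_k(W))\le1/2$. Then*
$$
\delta_\square(U,W)\le\delta_{\rm op}(U,W)\lesssim\frac{(\log k)^{3/2}}{k^{1/4}} .
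$$

*Proof.* By inclusion–exclusion, the first assumption bounds the total variation distance by $\frac123^{k(k-1)/2}2^{-k^2}\le\frac12$. Let $\epsilon=\delta_{\rm op}(U,W)$. We may assume $\epsilon\ge1/k$. Then Cor. 1 gives $k\epsilon^4\lesssim\log^6(2k)$. ∎

In particular, graphons can be learned from small graphs. Enough independent $k$-node samples determine $\mathbb G_k(W)$ within $1/4$ in total variation. Any graphon whose law is within $1/4$ of this estimate is then within $k^{-1/4+o(1)}$ of $W$.

### 4.2 Lower bounds

The following result, proved in App. A.4, completes the proof of (1).

**Proposition 2.**

*(i) For $0<\epsilon\le1/2$, there are graphons with $\delta_{\rm op}(U,W)\ge\epsilon$ and ${\rm TV}(\mathbb G_n(U),\mathbb G_n(W))\le1-\frac12e^{-16n\epsilon^4}$ for all $n$.*

*(ii) For every $k\ge1$, there are graphons with $\mathbb G_k(U)=\mathbb G_k(W)$ and $\delta_\square(U,W)\gtrsim k^{-1/2}$.*

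By (i), both the sample size and the error exponent in Cor. 1 are optimal up to the logarithmic factor. By (ii), even exact motif densities cannot give a rate better than $k^{-1/2}$ in Cor. 2.

## 5 Cut distance

Thm. 1 concerns samples that nearly coincide. To handle misspecified models, we need a bound that loses only an additive term at any distance. We state it for a finite family.

**Theorem 2.** *Let $W_1,\dots,W_M$ be graphons, $n\ge2$, and*
$$
\tau=\Big(\frac{\log n}n\Big)^{1/6}+\Big(\frac{\log M}n\Big)^{1/2}.
$$
*There are sets $\mathcal A_m$ of latent $n$-samples of $W_m$, each of probability at least $1-1/n$, such that for all $m,m'$, all $\mathbf x\in\mathcal A_m$ and all $\mathbf y\in\mathcal A_{m'}$,*
$$
\delta_\square(W_m,W_{m'})\le\|W_m[\mathbf x]-W_{m'}[\mathbf y]\|_\square+C\tau .
$$

*Proof.* The claim is trivial unless $n$ is large and $\tau\le1$, which we assume. Consider two members $U,W$ of the family.

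**Step 1: truncation.** Let $Q$ be the spectral projector of $T_U$ on $\{|s|>\tau\}$, and $T_U^+$ the inverse of $T_U$ on its range. Put
$$
\Phi(x)=QU(x,\cdot),\qquad U_\tau(x,x')=\langle\Phi(x),T_U^+\Phi(x')\rangle .
$$
The kernel $U_\tau$ has operator $T_UQ$, which is within $\tau$ of $T_U$. Also $U_\tau[\mathbf x]/n=a^*T_U^+a$. If $(T_U,a,U[\mathbf x]/n)$ is $\tau^2$-compatible, Lemma 2 applied to the reversed triple gives
$$
\|U[\mathbf x]-U_\tau[\mathbf x]\|_\square\le4\tau . \tag{9}
$$

Define $Q',\Phi',W_\tau$ likewise. The vector $z(x,y)=(\Phi(x),\Phi'(y))$ has norm at most $\sqrt2$ and lies in a space of dimension at most $2\tau^{-2}$. With $R=T_U^+\oplus(-T_W^+)$, the kernel $U_\tau-W_\tau$ equals $\langle z(x,y),Rz(x',y')\rangle$, and $\|R\|\le1/\tau$.

**Step 2: the typical sets.** For a probability measure $\sigma$ on the unit ball of this space, consider the cost $\kappa_\sigma(z)=\int\langle\theta,z\rangle_+\,d\sigma(\theta)$.

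Following the sampling argument of Maurey and Barron [2], replace $\sigma$ by the empirical measure of $r=\lceil\tau^{-2}\rceil$ independent draws. By symmetrization and contraction [15, Thm. 4.12], the expected uniform error on $\{\|z\|\le\sqrt2\}$ is at most $4\sqrt{2/r}$. Then round the draws to a $\tau$-net of the unit ball. This shows that every $\kappa_\sigma$ is uniformly within $8\tau$ of a member of a fixed finite family $\mathcal K$, with $\log|\mathcal K|\lesssim\tau^{-4}\log n$.

For each $\kappa\in\mathcal K$, fix conjugate Kantorovich potentials $\varphi_\kappa,\psi_\kappa$. Their oscillations are at most $\sqrt2$, and
$$
\varphi_\kappa(x)+\psi_\kappa(y)\le\kappa(z(x,y))\ \text{ for all }x,y,\qquad\mu\varphi_\kappa+\nu\psi_\kappa=\min_\pi\int\kappa\,d\pi . \tag{10}
$$
Do this for every pair of graphons in the family. Let $\mathcal A_m$ consist of the samples of $W_m$ whose triple is $\tau^2$-compatible, and on which each of the at most $M|\mathcal K|$ potentials attached to $W_m$ has empirical mean within $C\tau$ of its expectation. We have $\log(nM|\mathcal K|)\lesssim n\tau^2$. Hoeffding's inequality and Lemma 1 therefore show that $\mathcal A_m$ has probability at least $1-1/n$.

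**Step 3: a coupling.** Let $\mathbf x,\mathbf y$ belong to the sets of $U$ and $W$, and let $\hat\pi$ be the empirical measure of the pairs $(x_i,y_i)$. By (10), for every $\sigma$,
$$
\min_\pi\int\kappa_\sigma\,d\pi\le\int\kappa_\sigma\,d\hat\pi+\eta,\qquad\text{where }\eta=C\tau .
$$
The possible laws of $z$ under $\pi\in\Pi(\mu,\nu)$ form a weakly compact convex set, as do the measures $\sigma$. The expression $\int\kappa_\sigma\,d(\pi-\hat\pi)$ is affine and continuous in each. The minimax theorem thus gives a single $\pi$ such that
$$
\int\langle\theta,z\rangle_+\,d\pi\le\int\langle\theta,z\rangle_+\,d\hat\pi+\eta\qquad\text{for all }\|\theta\|\le1 .
$$
For a probability measure $\gamma$, the map $\theta\mapsto\int\langle\theta,z\rangle_+d\gamma$ is the support function of the convex set $Z(\gamma)=\{\int fz\,d\gamma:0\le f\le1\}$. Hence every $p\in Z(\pi)$ is within $\eta$ of some $\hat p\in Z(\hat\pi)$.

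**Step 4: conclusion.** The cut norm of $U_\tau-W_\tau$ under $\gamma$ is $\sup_{p,q\in Z(\gamma)}|\langle p,Rq\rangle|$. If $p=\int fz\,d\pi$, then $Rp=(Qf_1,-Q'f_2)$, where $f_1$ and $f_2$ are the conditional expectations of $f$ given $x$ and given $y$. So $\|Rp\|\le\sqrt2$ on $Z(\pi)$.

We expand the truncated form to second order, a device also used for Max-Cut in [12]. For $p,q\in Z(\pi)$,
$$
|\langle\hat p,R\hat q\rangle-\langle p,Rq\rangle|\le2\sqrt2\,\eta+\eta^2/\tau\lesssim\tau .
$$
Thus $\|U_\tau-W_\tau\|_{\square,\pi}\le\|U_\tau[\mathbf x]-W_\tau[\mathbf y]\|_\square+C\tau$. Removing the truncation costs $2\tau$ on the left and, by (9), $8\tau$ on the right. ∎

### 5.1 Optimal transport between random graphs

Let $1/n\le\rho\le1$ be a sparsity level. Define $\mathcal W_{n,\rho}(U,W)$ as the minimum of $\mathbb E\|G-G'\|_\square/\rho$ over all couplings of $G\sim\mathbb G_n(\rho U)$ and $G'\sim\mathbb G_n(\rho W)$. A sample may be at distance $(\log n)^{-1/2}$ from its own graphon, but this OT distance converges polynomially.

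**Corollary 3.** *For all graphons $U,W$ and all $n\ge2$,*
$$
|\mathcal W_{n,\rho}(U,W)-\delta_\square(U,W)|\lesssim\Big(\frac{\log n}n\Big)^{1/6}+\frac1{\sqrt{\rho n}} .
$$

*Proof.* To bound $\mathcal W_{n,\rho}$ from above, draw the pairs $(x_i,y_i)$ from a nearly optimal $\pi$ and use (F2) and (F3).

Conversely, take any coupling of $G$ and $G'$. Attach latent samples $\mathbf x$ and $\mathbf y$ according to their conditional laws given $G$ and $G'$. Apply Thm. 2 with $M=2$. Both samples lie in their typical sets with probability at least $1-2/n$, whatever their dependence. Hence $\delta_\square(U,W)\le\mathbb E\|U[\mathbf x]-W[\mathbf y]\|_\square+C\tau+2/n$. Integrating the tail bound (F2) concludes the proof. ∎

### 5.2 Agnostic learning

We observe one graph $G\sim\mathbb G_n(\rho W)$, where $\rho\in[1/n,1]$ is known and $W$ is arbitrary. Given candidates $W_1,\dots,W_M$ and the sets of Thm. 2, we select an index $\hat m$ minimizing
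$$
s_m=\inf_{\mathbf x\in\mathcal A_m}\|G/\rho-W_m[\mathbf x]\|_\square .
$$

**Corollary 4.** *With probability at least $1-C/n$,*
$$
\delta_\square(W_{\hat m},W)\le3\min_m\delta_\square(W_m,W)+C\left[\Big(\frac{\log n}n\Big)^{1/6}+\sqrt{\frac{\log M}n}+\frac1{\sqrt{\rho n}}\right].
$$

*Proof.* Let $m^*$ be a best index, $\delta^*=\delta_\square(W_{m^*},W)$, and $r_n$ the quantity in brackets. Couple the latent variables of $G$, node by node, with a sample $\mathbf x$ of $W_{m^*}$ through a nearly optimal coupling. By (F2), (F3) and Thm. 2, with probability at least $1-C/n$ we have $\mathbf x\in\mathcal A_{m^*}$ and
$$
s_{\hat m}\le s_{m^*}\le\delta^*+Cr_n .
$$
Thm. 2 also gives $\delta_\square(W_{\hat m},W_{m^*})\le s_{\hat m}+s_{m^*}+Cr_n$. The triangle inequality for $\delta_\square$ concludes the proof. ∎

Consider a class of graphons with an $\epsilon$-net of cardinality $e^{H}$ for $\delta_\square$. By Cor. 4, it can be learned up to three times the best error in the class, plus $O(\epsilon)$, as soon as
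$$
n\gtrsim\epsilon^{-6}\log(2/\epsilon)+\epsilon^{-2}H\qquad\text{and}\qquad\rho n\gtrsim\epsilon^{-2}.
$$
For instance, a family that is $K$-Lipschitz in a parameter from $[0,1]^p$ has $H\lesssim p\log(2+K/\epsilon)$. The dimension of the latent space plays no role, and the parameter need not be identifiable.

## 6 Conclusion and outlooks

We have shown that any two graphons can be told apart from polynomially many nodes, although estimating one may require exponentially many. The exponent is $4$ for the operator distance. The same approach gives a polynomial inverse counting lemma and an entropy bound for agnostic learning in cut distance.

Several questions remain. The exponent of $n_\square$ lies in $[2,4]$, and we do not know its value. We have not optimized the logarithmic factors, and we do not claim that the exponent $1/6$ in Thm. 2 is sharp. Finally, our tests search over exponentially many alignments, and it would be useful to know which classes of graphons admit efficient ones.

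## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[2] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[3] X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

[4] I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[5] P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.

[6] C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.

[7] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[8] D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.*, 2012.

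[9] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.

[10] D. Ghoshdastidar, M. Gutzeit, A. Carpentier, U. von Luxburg. Two-sample tests for large random graphs using network statistics. *COLT*, 2017.

[11] X. Han, Z. Jiang, N. Liu, X. Hu. G-Mixup: graph data augmentation for graph classification. *ICML*, 2022.

[12] S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[13] S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs, 2013.

[14] O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. *Probab. Theory Relat. Fields*, 2019.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] J. Lei. Network representation using graph root distributions. *Ann. Statist.*, 2021.

[17] P. K. Leung, R. Okada, S. L.-H. Wong. Sample complexity for the 2-Gromov–Wasserstein distance. arXiv:2607.27514, 2026.

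[18] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[19] R. Ramezanpour, V. Tenorio, A. Marques, A. Sabharwal, S. Segarra. A few moments please: scalable graphon learning via moment matching. 2025.

[20] L. Rosasco, M. Belkin, E. De Vito. On learning with integral operators. *JMLR*, 2010.

[21] L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[24] C. Williams, M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS*, 2000.

[25] A. Xu, T. Wu. Distance-matrix Wasserstein statistics for scalable Gromov–Wasserstein learning. arXiv:2605.14981, 2026.

[26] H. Xu, D. Luo, L. Carin, H. Zha. Learning graphons via structured Gromov–Wasserstein barycenters. *AAAI*, 2021.

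[27] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[28] Z. Zhang, Z. Goldfeld, Y. Mroueh, B. Sriperumbudur. Gromov–Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.

## A Additional proofs

### A.1 Proof of Lemma 1

Let $A=U[\mathbf x]/n$ and
$$
E(x,x')=\frac1n\sum_{l=1}^nU(x,x_l)U(x_l,x')-\int U(x,w)U(w,x')\,d\mu(w).
$$
The Hilbert–Schmidt norms of $aa^*-T_U^2$, $aA-T_Ua$ and $A^2-a^*a$ are the norms of $E$ in $L^2(\mu\otimes\mu)$, $L^2(\mu\otimes\mu_n)$ and $L^2(\mu_n\otimes\mu_n)$, respectively. All three are at most $V=2\|E\|_{L^2(\bar\mu\otimes\bar\mu)}$, where $\bar\mu=(\mu+\mu_n)/2$.

Let each of $x,x'$ be either a fresh draw from $\mu$ or a sample point with a given index, and condition on $x,x'$. This fixes at most two of the $n$ centered terms of $E(x,x')$, and their total is at most $2/n$ in absolute value. By Hoeffding's inequality, the sum $S$ of the other terms satisfies $\mathbb P(|S|\ge s)\le2e^{-2ns^2}$. Hence $\mathbb Ee^{nS^2}\le3$.

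Since $nE(x,x')^2/2\le nS^2+4$, Jensen's inequality gives
$$
\mathbb Ee^{nV^2/8}\le\mathbb E\int e^{nE^2/2}\,d\bar\mu^{\otimes2}\le3e^4 .
$$
Markov's inequality concludes the proof. ∎

### A.2 Proof of Lemma 2

From $\|a^*a-A^2\|\le\tau^2$ we get
$$
\|aA^+\|^2=\|A^+a^*aA^+\|\le2,\qquad\|a({\rm Id}-P)\|^2\le2\tau^2 .
$$
Let $B=T-aA^+a^*$, which is self-adjoint. We have the identities
$$
\begin{aligned}
Ba&=(Ta-aA)+a({\rm Id}-P)A-aA^+(a^*a-A^2),\\
BT&=(T^2-aa^*)+a({\rm Id}-P)a^*-aA^+(a^*T-Aa^*).
\end{aligned}
$$
They give $\|Ba\|\le(1+2\sqrt2)\tau^2$ and $\|BT\|\le(3+\sqrt2)\tau^2$. Since $B^2=BT-(Ba)(A^+a^*)$, we obtain $\|B\|^2\le(7+2\sqrt2)\tau^2\le16\tau^2$. ∎

### A.3 Proof of Lemma 3

The bound $\|\Theta_\lambda\|\le\sqrt2$ follows from Lemma 2. We use throughout that $\|A^+P_\lambda\|\le1/\lambda$ and $\tau\le\lambda$.

Let $B=({\rm Id}-Q_\lambda)aP_\lambda$. Then $TB-BA=({\rm Id}-Q_\lambda)(Ta-aA)P_\lambda$ has norm at most $\tau^2$. Since $B=BAA^+P_\lambda$,
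$$
\lambda\|B\|\le\|BA\|\le\|TB\|+\tau^2\le\tfrac\lambda2\|B\|+\tau^2 .
$$
Hence $\|B\|\le2\tau^2/\lambda$. Next,
$$
\begin{aligned}
T\Theta_\lambda-aP_\lambda&=Q_\lambda(Ta-aA)A^+P_\lambda-B,\\
a^*\Theta_\lambda-AP_\lambda&=(a^*a-A^2)A^+P_\lambda-a^*({\rm Id}-Q_\lambda)BA^+P_\lambda .
\end{aligned}
$$
The first line has norm at most $3\tau^2/\lambda$. For the second, $\|aa^*-T^2\|\le\tau^2$ gives $\|a^*({\rm Id}-Q_\lambda)\|^2\le\lambda^2/4+\tau^2\le(3\lambda/2)^2$. The second line therefore has norm at most $4\tau^2/\lambda$.

The last two bounds follow from $\|aP_\lambda\|^2\le4\lambda^2+\tau^2\le5\lambda^2$ and $\|AP_\lambda\|\le2\lambda$. ∎

### A.4 Proof of Proposition 2

**(i)** Take $X=Y=\{0,1\}$, $U(x,x')=xx'$ and $W(y,y')=yy'$, with $\mu(1)=1/2$ and $\nu(1)=1/2+2\epsilon^2$. Any coupling gives mass $p\ge2\epsilon^2$ to the point $(0,1)$. Let $f$ be the indicator of this point divided by $\sqrt p$. Then $\|f\|=1$ and $\Delta_\pi f(x,y)=-\sqrt p\,y$, which has norm at least $\epsilon$.

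On the other hand, ${\rm KL}(\nu\,|\,\mu)\le\chi^2(\nu\,|\,\mu)=16\epsilon^4$. Both graphs are the same function of their latent variables. The Bretagnolle–Huber inequality $1-{\rm TV}\ge\frac12e^{-{\rm KL}}$ then gives the claim.

**(ii)** We combine a Gilbert–Varshamov code with a covering argument in the spirit of the lower bounds in [8, 14]. Let $D=10k$. Since $\sum_{i<k}\binom Di\le2^{0.47D}<2^{D/2}$, we can greedily choose $v_1,\dots,v_D\in\mathbb F_2^{D/2}$ such that any $k$ of them are linearly independent. Let
$$
\Gamma=\{(v_j\cdot\omega)_{j\le D}:\ \omega\in\mathbb F_2^{D/2}\}\subset\{0,1\}^D .
$$
Any $k$ coordinates of a uniform word of $\Gamma$ are independent uniform bits.

Let $X=\{1,\dots,D\}\sqcup\{0,1\}^D$ and $Y=\{1,\dots,D\}\sqcup\Gamma$. In each space, both parts have mass $1/2$, spread uniformly. Both kernels equal $z_j$ between an index $j$ and a word $z$, and vanish within each part. A $k$-node sample contains at most $k$ indices, and its words are only read at these indices. Therefore $\mathbb G_k(U)=\mathbb G_k(W)$.

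Fix any coupling $\pi$. For $\sigma\in\{\pm1\}^D$, let $f_\sigma(x',y')=\sigma_j$ if $x'$ is the index $j$, and $0$ if $x'$ is a word. Define $w(y)\in[0,1]^D$ by $w_j(y)=\mathbb E_\pi[W(y,y')\mid x'=j]$. For a word $z$,
$$
\Delta_\pi f_\sigma(z,y)=\frac{\langle\sigma,z-w(y)\rangle}{2D}.
$$
Splitting into positive and negative parts gives $\|\Delta_\pi f_\sigma\|_{L^1(\pi)}\le4\|U-W\|_{\square,\pi}$. We average over uniform $\sigma$ and use Khintchine's inequality:
$$
\|U-W\|_{\square,\pi}\gtrsim\frac1D\,\mathbb E_z\min_{y\in Y}\|z-w(y)\|,
$$
where $z$ is uniform on $\{0,1\}^D$.

A word within distance $\sqrt D/10$ of $w(y)$ differs from the rounding of $w(y)$ in at most $D/25$ coordinates. There are at most $2^{D/4}$ such words. Since $|Y|\le2^{D/2+1}$, the words within this distance of some $w(y)$ make up a fraction at most $2^{1-D/4}\le1/2$ of the cube. The expectation above is thus at least $\sqrt D/20$, and $\delta_\square(U,W)\gtrsim k^{-1/2}$. ∎
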